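# Nonparametric Regression Utilizing External Data That Omit Covariates: Identification and Minimax Rates under Rough Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** External data that record a response $Y$ and covariates $X$, but not further covariates $Z$, reveal the short regression $\mathrm E(Y\mid X)$. We ask whether they can improve the rate of estimation of the long regression $\mu=\mathrm E(Y\mid X,Z)$. Let the covariates lie on a $p$-dimensional torus and have a positive density of noninteger Hölder smoothness $t$. Let $\mu$ have integer Sobolev smoothness $s>p/2$, and let $Y$ have a bounded conditional second moment. If $t>s$, no amount of external data improves the minimax rate. If $t<s$, then for a dense $G_\delta$ set of densities, the density and the short regression determine $\mu$. In this case we find an explicit $\gamma>0$ such that, for every known density, the minimax mean integrated square error from $n$ complete and $m$ external records is at least of order $\min\{n^{-2s/(2s+p)},m^{-\gamma}\}$. This order is attained under a stability inequality, which holds almost surely after a specified, arbitrarily small random perturbation of any density. If the density is unknown within a class of stable densities, $N$ covariate-only records are available, and $s-t\ge\dim(X)/2$, the exact rate is the same with $m$ replaced by $\min(m,N)$.

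**Key words and phrases:** Constraints, data integration, external summary statistics, identification, minimax rate, statistical matching.

## 1. Introduction

A study that measures a response $Y$ and covariates $U=(X,Z)$ on a small internal sample can often draw on a much larger external sample in which $Z$ was not measured. Chatterjee et al. (2016) turn summaries of such a sample into constraints on a parametric likelihood. Dai and Shao (2024) do this for the nonparametric regression $\mu(u)=\mathrm E(Y\mid U=u)$, using the identity

$$\mathrm E\{Yg(X)\}=\mathrm E\{\mu(U)g(X)\}.\tag{1.1}$$

The left side is estimated externally for a fixed vector $g$, and the right side internally. Their constrained kernel estimator has the same convergence rate as the ordinary kernel estimator, however large the external sample is.

One reason they offer is that $\mu$ depends on $Z$, which the external sample omits. This looks decisive. Even with all functions $g$, (1.1) yields only $h(x)=\mathrm E(Y\mid X=x)$, which has fewer arguments than $\mu$. Yet their conditions require three derivatives of $\mu$ and only two of the covariate density, or *design*. This leads to our question: when the design is rougher than the regression function, does the omission of $Z$ still prevent a better rate?

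Recovering a long regression from a short one is usually treated as a problem of partial identification (Cross and Manski, 2002; D'Haultfœuille, Gaillac and Maurel, 2022). Point identification is obtained from restrictions such as constant or ignorably varying coefficients (Goodman, 1953; McCartan and Kuriwaki, 2025). Equation (1.1) is also an instrumental variable equation (Newey and Powell, 2003; Hall and Horowitz, 2005), but with no excluded instrument. Generic completeness results (Chen et al., 2014; Andrews, 2017) do not cover it, because the conditional expectation here is never injective on $L^2$. Gao and Wang (2023) dispense with exclusion restrictions for finite-dimensional parameters. For data with differing covariate sets, Risebrow and Berrett (2026) give minimax rates in linear models. Kwon and Ham (2026) improve nonparametric rates when the part of the regression that cannot be transferred is small or smooth.

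The closest idea comes from spatial statistics, where a rough exposure can be separated from a smooth confounder (Paciorek, 2010). Datta and Stein (2025) characterize when a finite-dimensional slope between Gaussian random fields is consistently estimable, using local differences. Our functions $g$ are also differencing filters. Here, however, the target is an unrestricted smooth function of $(X,Z)$, and we determine the rate.

We work on a torus, with integer Sobolev smoothness $s>p/2$ for $\mu$ and noninteger Hölder smoothness $t$ for a positive design. The answer changes at $t=s$. Above this threshold, external data never improve the rate. Below it, the short regression determines the long one for generic designs. For a class of *stable* designs we obtain the exact minimax rate, and we show that no design of smoothness $t$ does better. We also show that, for an unknown stable design, external data cannot improve the rate if the covariate distribution is learned from the internal sample alone. A separate sample of covariates removes this obstacle, even when no record is complete. To our knowledge, these results are new.

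Section 2 describes the estimator and states the theorems. Section 3 works out an example, and Section 4 discusses limitations. The proofs follow as Supplementary Material.

## 2. Methodology and Theory

### 2.1 Constrained estimation

Let $U=(X,Z)\in\mathbb T^q\times\mathbb T^d$, where $\mathbb T=\mathbb R/\mathbb Z$, $q,d\ge1$, and $p=q+d$. We write $\|\cdot\|$ for the $L^2$, Euclidean, or operator norm. The space $H^s$ has norm $\|\nu\|_s^2=\sum_k(1+|k|^2)^s|\nu_k|^2$, where the $\nu_k$ are Fourier coefficients. Let $V_K$ be the space of real trigonometric polynomials with frequencies $|k|\le K$, and let $\Pi_K$ be the projection onto it. The following conditions are assumed throughout.

**(A1)** $\mu\in\mathcal M=\{\nu:\|\nu\|_s\le L\}$ for an integer $s>p/2$, and $\mathrm E(Y^2\mid U)\le\sigma^2$, where $L,\sigma>0$.

**(A2)** $U$ has a positive density $f$ in the Hölder space $C^t$, where $t>0$ is not an integer.

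**(A3)** The internal sample has $n\ge0$ i.i.d. records of $(Y,U)$. The external sample has $m\ge0$ i.i.d. records of $(Y,X)$. The samples are independent and come from the same population.

With $f_X$ the density of $X$, define

$$T_f\nu(x)=\int\nu(x,z)f(x,z)\,dz,\qquad S\nu=T_f\nu/f_X .$$

Then $h=S\mu$. When $t<s$, put

$$\lambda=\max\Big\{\frac pq,\ \frac{2s+d}{2(s-t)}\Big\},\qquad \alpha=\frac d2+t\lambda,\qquad \gamma=\frac{2s}{2s+p+2\alpha}.\tag{2.1}$$

We use two scales, $K_j=2^j$ and $\Omega_j=2^{\lceil\lambda j\rceil}$, for $j\ge1$. Fix $\varphi\in C_c^\infty((0,1)^q)$ that has unit $L^2$ norm and is orthogonal to all polynomials of degree at most $2s$. Let $g_j$ be the vector of the $\Omega_j^q$ orthonormal functions

$$\varphi_{ja}(x)=\Omega_j^{q/2}\varphi(\Omega_jx-a),\qquad a\in\{0,\dots,\Omega_j-1\}^q .$$

Write $T_{f,j}\nu=\mathrm E\{\nu(U)g_j(X)\}$. The only external information that our estimators use is the summary

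$$\widehat y=\frac1m\sum_{i=1}^mY_i\,g_j(X_i),$$

which has mean $T_{f,j}\mu$ by (1.1). It is the normalized external Gram matrix times the least squares coefficient of $Y$ on $g_j(X)$.

For a bounded linear map $T$ from $H^s$ to a Euclidean space, and $K=K_j$, define

$$G_Ty=\Pi_K\arg\min_{\nu\in H^s}\big\{\|y-T\nu\|^2+K^{-2s-2\alpha}\|\nu\|_s^2\big\}.\tag{2.2}$$

When $f$ is known, our estimator is $\widehat\mu=G_T\widehat y$ with $T=T_{f,j}$.

### 2.2 Identification

For $t<s$, let $\mathcal D(B)$ be the set of densities with $f\ge1/B$, $\|f\|_{C^t}\le B$, and

$$\|\nu\|\le B\big\{K_j^\alpha\|T_{f,j}\nu\|+K_j^{-s}\|\nu\|_s\big\}\qquad\text{for all }j\ge1,\ \nu\in H^s.\tag{2.3}$$

Call $f$ *stable* if it belongs to some $\mathcal D(B)$. It is not evident that stable designs exist. To produce them, fix a probability density $\psi\in C_c^\infty((0,1)^d)$ and independent symmetric signs $\zeta_{jab}$, and let

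$$\Xi=\sum_{j\ge1}\Xi_j,\qquad \Xi_j(x,z)=\Omega_j^{-t}\sum_{a}\ \sum_{b\in\{0,\dots,K_j-1\}^d}\zeta_{jab}\,\varphi(\Omega_jx-a)\,\psi(K_jz-b).\tag{2.4}$$

This function integrates to zero, and its $C^t$ norm is bounded by a nonrandom constant. Adding a random series to an arbitrary function is a device borrowed from prevalence arguments (Hunt, Sauer and Yorke, 1992).

**Theorem 1.** *Let $s$ and $t$ be as in (A1) and (A2).*

*(i) If $t>s$, then for every positive density in $C^t$, the null space of $S$ in $H^s$ is infinite-dimensional.*

*(ii) If $t<s$, then for every positive density $f_0\in C^t$ and every sufficiently small $\varepsilon>0$, the density $f_0+\varepsilon\Xi$ is stable with probability one. The densities for which $S$ is injective on $H^s$ form a dense $G_\delta$ subset of the positive densities in $C^t$.*

*(iii) If $t<s$ and $f$ is stable, then for $\beta=s/(s+\alpha)$ and a constant $C$,*

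$$\|\nu\|\le C\,\|S\nu\|^{\beta}\,\|\nu\|_s^{1-\beta}\qquad\text{for all }\nu\in H^s.\tag{2.5}$$

*No positive density in $C^t$ satisfies (2.5) with a larger $\beta\le1$.*

For every $\theta$, the function $\theta-S\theta$ has zero short regression, and this is the usual argument against identification. It fails when the design is rough, because $S\theta$ can inherit that roughness and leave $H^s$.

### 2.3 Minimax rates

Suppose first that $f$ is known, as it may be when $Z$ is assigned by a known protocol that the external source does not record. Let

$$R_f(n,m)=\inf_{\widehat\mu}\sup\mathrm E\|\widehat\mu-\mu\|^2,$$

where the supremum is over all conditional laws of $Y$ satisfying (A1). The infimum allows full access to the individual external records. Put

$$r(n,m)=\{1+n^{2s/(2s+p)}+m^\gamma\}^{-1}.$$

The value $r(n,0)$ is the usual nonparametric rate and does not involve $\gamma$.

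**Theorem 2.** *Assume (A1)–(A3). The following hold with positive constants free of $n$ and $m$.*

*(i) If $t>s$, then $R_f(n,m)\asymp r(n,0)$.*

*(ii) If $t<s$, then $R_f(n,m)\ge c\,r(n,m)$ for every $f$. If $f$ is stable, then also $R_f(n,m)\le C\,r(n,m)$. The estimator in Section 2.1, with $K_j\asymp m^{1/(2s+p+2\alpha)}$, has risk $O(m^{-\gamma})$.*

Thus, for a stable design, the external data improve the rate if and only if

$$m\big/n^{1+2\alpha/(2s+p)}\to\infty.\tag{2.6}$$

The exponent $\gamma$ is that of a $p$-dimensional inverse problem with degree of ill-posedness $\alpha$. This degree is not assumed. It is derived from the smoothness of the design, and by Theorem 1 it is attained arbitrarily close to every design in $C^t$.

### 2.4 Unknown design

Now suppose that $f$ is known only to lie in $\mathcal D(B)$, and that a third independent sample contains $N\ge0$ records of $U$ alone. Let $R_B(n,m,N)$ be the minimax risk, with the supremum also taken over $f\in\mathcal D(B)$.

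Split the third sample into halves, as in split-sample instrumental variables (Angrist and Krueger, 1995). Let $\widehat T'\nu$ and $\widehat T''\nu$ be the averages of $\nu(U_i)g_j(X_i)$ over the two halves. The first half selects combinations of the constraints, and the second evaluates them:

$$\widehat\mu\in\arg\min_{\nu\in\mathcal M}\big\|G_{\widehat T'}(\widehat y-\widehat T''\nu)\big\|.\tag{2.7}$$

**Theorem 3.** *Assume (A1)–(A3) and $t<s$, and let $B$ be large enough that $\mathcal D(B/2)$ is nonempty. For every $\vartheta\in(0,1]$ with $\vartheta<(2s+p+2\alpha)/(q\lambda+2\alpha)$, there are positive constants free of $n,m,N$ such that*

$$c\,r\big(n,\min\{m,N\}\big)\le R_B(n,m,N)\le C\,r\big(n,\min\{m,N^\vartheta\}\big).$$

*If $q\lambda<2s+p$, which holds whenever $s-t\ge q/2$, we may take $\vartheta=1$, and the bounds match.*

Two cases hold for all $t<s$. With $N=0$, as in Dai and Shao (2024), the rate is $r(n,0)$ for every $m$. So what blocks a better rate for stable designs is ignorance of the covariate distribution. With $n=0$, a file on $(Y,X)$ and a file on $(X,Z)$ estimate $\mathrm E(Y\mid X,Z)$ at a polynomial rate. No conditional independence or exclusion restriction is needed.

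## 3. An Example

Take $q=d=1$, and let $1,e_1,e_2,\dots$ be the trigonometric basis. Suppose that

$$f(x,z)=1+\sum_{k\ge1}a_k\cos(2\pi\omega_kx)e_k(z),\qquad \mu(x,z)=\mu_0(x)+\sum_{k\ge1}\mu_k(x)e_k(z),$$

with small nonzero $a_k$ and integer $\omega_k$. Then

$$h(x)=\mu_0(x)+\sum_{k\ge1}a_k\cos(2\pi\omega_kx)\,\mu_k(x).$$

If every $\mu_k$ has frequencies at most $K$, and $0,\omega_1,\omega_2,\dots$ are more than $2K$ apart, the terms occupy disjoint frequency bands. Each $\mu_k$ can then be read off from $h$.

This gives a heuristic reading of (2.1) in general dimension. Room for $K^d$ bands requires frequencies up to $\Omega\ge K^{p/q}$. Smoothness of $f$ limits their common amplitude to $K^{-d/2}\Omega^{-t}$. A signal of size $K^{-s}$, transmitted at this amplitude, must exceed the tail $\Omega^{-s}$ of $\mu_0$, which gives the second term in $\lambda$.

For $q=d=1$ and $s=3$, the exponents for stable designs are as follows. Complete records give the exponent $3/4$.

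| $t$ | $\lambda$ | $\alpha$ | $\gamma$ | The rate improves if and only if |
|---|---|---|---|---|
| $1/2$ | $2$ | $3/2$ | $6/11$ | $m\gg n^{11/8}$ |
| $5/4$ | $2$ | $3$ | $3/7$ | $m\gg n^{7/4}$ |
| $9/4$ | $14/3$ | $11$ | $1/5$ | $m\gg n^{15/4}$ |

All three rows satisfy $q\lambda<2s+p$, so they also apply to an unknown design, with $\min(m,N)$ in place of $m$. The last row meets the smoothness requirement that Dai and Shao place on the density, and $H^3$ contains every periodic function with bounded third derivatives.

## 4. Discussion

The gain requires the design to be rough. The space $C^t$ also contains smooth densities, for which Theorem 2(i) rules out any gain. The perturbation (2.4) is built to attain the best exponent, and other rough designs may identify $\mu$ at a slower rate. We give no test of (2.3), and our tuning uses $s$ and $t$. In contrast to Dai and Shao's setting, the number of summary statistics grows with $m$. We have not studied finite-sample performance.

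The lower bounds use a two-valued response, whose conditional law given $X$ is determined by $h$. If the error distribution were known and continuous, higher external moments could carry further information. Finally, when $q\lambda\ge2s+p$ and the design is unknown, the bounds in Theorem 3 do not always match. The exact rate in that range remains open.

## Supplementary Material

Constants $c$ and $C$ may change from line to line. They never depend on the sample sizes or on the resolution.

### S1. Stability of the perturbed density

**Lemma 1.** *If $t<s$, $f_0\in C^t$ is a positive density, and $\varepsilon>0$ is sufficiently small, then $f=f_0+\varepsilon\Xi$ is stable with probability one.*

*Proof.* The terms of $\Xi_j$ have disjoint supports and $K_j\le\Omega_j$. Hence its derivatives of order $i$ are bounded by $C\Omega_j^{i-t}$. Since $\Omega_{j+1}\ge2\Omega_j$ and $t$ is not an integer, $\Xi$ and all $\Xi-\Xi_j$ are uniformly bounded in $C^t$. So $f$ is a positive density for small $\varepsilon\le1$. Because $\|\nu\|\le\|\nu\|_s$, finitely many levels can be absorbed into $B$, and it suffices to prove (2.3) for large $j$.

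Fix $j$, suppress it where possible, and condition on $f^\circ=f-\varepsilon\Xi_j$. Put $\delta=K^{-d/2}\Omega^{-t}\asymp K^{-\alpha}$. We shall choose an integer $A_1$ and a power of two $A_2$. Until Step 4, constants do not depend on these.

Partition $\mathbb T^q$ into dyadic cubes $Q$ of side $\ell=A_2/K<1$. Each $Q$ is the union of $M=(\ell\Omega)^q$ cubes $I_a=(a+[0,1)^q)/\Omega$. Since $\lambda\ge p/q$,

$$M\ge A_2^qK^d.\tag{S1}$$

Let $\|\nu\|_Q$ be the $L^2(Q\times\mathbb T^d)$ norm of $\nu$, and let $|\nu|_{s,Q}$ be the same norm of its $x$-derivatives of order $s$. Define the Hilbert norm

$$[\nu]_Q^2=\|\nu\|_Q^2+\ell^{2s}|\nu|_{s,Q}^2 .$$

Let $T_Q\nu\in\mathbb R^M$ collect the coordinates of $T_{f,j}\nu$ with $I_a\subset Q$.

*Step 1: an expansion.* Rescale $Q$ to the unit cube, apply a Sobolev extension in $x$ to a larger torus, and expand in a Fourier series in $x$. Since $s>q/2$, the Cauchy–Schwarz inequality gives, on $Q$,

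$$\nu(x,z)=\sum_ke_k(x)v_k(z),\qquad |e_k|\le1,\qquad \sum_k\|v_k\|\le C\ell^{-q/2}[\nu]_Q.\tag{S2}$$

In particular, $\|\nu\|_{I_a}\le CM^{-1/2}[\nu]_Q$.

*Step 2: the contribution of $f^\circ$.* For each $z$, let $\pi_a\nu$ be the $L^2(I_a)$ projection of $\nu(\cdot,z)$ onto polynomials of degree less than $s$. Write $T_Q=T^{(1)}+T^{(2)}+\varepsilon T^{(3)}$, where

$$(T^{(1)}\nu)_a=\int(\nu-\pi_a\nu)\varphi_af^\circ,\qquad (T^{(2)}\nu)_a=\int(\pi_a\nu)\varphi_af^\circ,\qquad (T^{(3)}\nu)_a=\int\nu\varphi_a\Xi_j .$$

The Bramble–Hilbert inequality and $\lambda(s-t)\ge s+d/2$ give

$$\|T^{(1)}\nu\|\le C\Omega^{-s}|\nu|_{s,Q}\le C\delta\ell^s|\nu|_{s,Q}.\tag{S3}$$

In $T^{(2)}$, the vanishing moments of $\varphi$ allow us to subtract from $f^\circ(\cdot,z)$ its Taylor polynomial of degree $\lfloor t\rfloor$ on $I_a$. Therefore

$$|(T^{(2)}\nu)_a|\le C\Omega^{-t}\|\nu\|_{I_a}\le C\Omega^{-t}M^{-1/2}[\nu]_Q .$$

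So $T^{(2)}$ has Hilbert–Schmidt norm at most $C\Omega^{-t}$ with respect to $[\cdot]_Q$. Take $A_2^q\ge A_1$. Let the columns of $O$ be the leading $A_1K^d$ left singular vectors of $T^{(2)}$, and put $P=I-OO^\top$. Then

$$\|PT^{(2)}\nu\|\le CA_1^{-1/2}\delta\,[\nu]_Q.\tag{S4}$$

The matrix $O$ depends only on $f^\circ$.

*Step 3: the contribution of $\Xi_j$.* Let $W=(\zeta_{jab})$ be the $M\times K^d$ matrix of signs belonging to $Q$. We use Theorem 4.6.1 of Vershynin (2018). It states that if a $k_1\times k_2$ matrix has independent, centered, isotropic rows with bounded sub-Gaussian norm, then, with probability at least $1-2e^{-u^2}$, it maps every unit vector to a vector of length within $C(\sqrt{k_2}+u)$ of $\sqrt{k_1}$.

Apply this to $W$ and to $W^\top O$, with $u^2=K^d$. By (S1), if $A_2^q/A_1$ exceeds an absolute constant, then with probability at least $1-4e^{-K^d}$,

$$\|W\|\le2\sqrt M,\qquad \|PWy\|\ge\|Wy\|-\|O^\top Wy\|\ge\tfrac12\sqrt M\,\|y\|\quad\text{for all }y.\tag{S5}$$

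Assume (S5). For a function $v(z)$, let $y(v)$ have coordinates $K^{d/2}\int v(z)\psi(Kz-b)\,dz$. Then $\|y(v)\|\le C\|v\|$. The Poincaré inequality on cubes of side $1/K$ also gives

$$\|v\|\le\|y(v)\|+CK^{-1}\|\nabla v\|.\tag{S6}$$

For a product $e(x)v(z)$, direct substitution yields

$$T^{(3)}(ev)=\delta\,\ell^{q/2}M^{-1/2}\,\mathrm{diag}\Big(\int e\varphi_a^2\Big)\,W\,y(v).\tag{S7}$$

By (S2), (S5), and (S7), we have $\|T^{(3)}\nu\|\le C\delta[\nu]_Q$ for every $\nu$.

Let $\bar\nu(z)$ be the average of $\nu$ over $x\in Q$. Since $\|\nu-\bar\nu\|_Q\le C\ell\|\nabla\nu\|_Q$,

$$\|T^{(3)}(\nu-\bar\nu)\|\le C\delta\big(\ell\|\nabla\nu\|_Q+\ell^s|\nu|_{s,Q}\big).\tag{S8}$$

Taking $e=1$ in (S7), and using (S5) and (S6), we obtain

$$\|PT^{(3)}\bar\nu\|\ge\tfrac12\delta\ell^{q/2}\|y(\bar\nu)\|\ge\tfrac12\delta\big(\|\nu\|_Q-C\ell\|\nabla\nu\|_Q\big).\tag{S9}$$

*Step 4: conclusion.* Since $\|T_Q\nu\|\ge\|PT_Q\nu\|$, (S3), (S4), (S8), and (S9) give

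$$\delta^{-1}\|T_Q\nu\|\ge\big(\varepsilon/2-CA_1^{-1/2}\big)\|\nu\|_Q-C\big(\ell\|\nabla\nu\|_Q+\ell^s|\nu|_{s,Q}\big).$$

Choose $A_1$ so that the first coefficient is at least $\varepsilon/4$, and then choose $A_2$ as in Step 3. If (S5) holds for all $Q$, rearranging, squaring, and summing over $Q$ give

$$\|\nu\|\le C_1\big(\delta^{-1}\|T_{f,j}\nu\|+\ell\|\nabla\nu\|+\ell^s\|\nu\|_s\big).$$

As $s\ge2$, Parseval's identity gives $C_1\ell\|\nabla\nu\|\le\frac12\|\nu\|+C\ell^s\|\nu\|_s$. This proves (2.3) at level $j$, with a constant free of $j$. The failure probabilities are at most $4K_j^q\exp(-K_j^d)$, which is summable. The Borel–Cantelli lemma completes the proof. ∎

### S2. Perturbations with a small short regression

Let $\chi(z)=\sqrt2\cos(2\pi z_1)$, and write $\nu^\chi(x)=\int\nu(x,z)\chi(z)\,dz$.

**Lemma 2.** *Let $f\in C^t$ be any positive density. For all large $K$, there are a subspace $F\subset V_K$ with $\dim F\ge cK^p$ and a linear map $\theta\mapsto\Delta_\theta$ on $F$ such that*

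$$\|\theta\|\le\|\Delta_\theta\|\le C\|\theta\|,\qquad \|\Delta_\theta\|_s\le CK^s\|\theta\|,\qquad \Delta_\theta^\chi=0 .$$

*If $t>s$, then $S\Delta_\theta=0$. If $t<s$, then*

$$\|S\Delta_\theta\|\le CK^{-\alpha}\|\theta\|,\qquad \|S\Delta_\theta\|_{C^t}\le CK^t\|\theta\|_\infty .$$

*Proof.* Write frequencies as $(\xi,\eta)\in\mathbb Z^q\times\mathbb Z^d$. Let $F_0\subset V_K$ be spanned by those with $|\eta|>1$, and let $D=\dim F_0\asymp K^p$. Every $\theta\in F_0$ is orthogonal to all functions of $x$ alone and has $\theta^\chi=0$. We shall obtain $\Delta_\theta$ by subtracting a function of $x$ from $\theta$. This gives $\|\Delta_\theta\|\ge\|\theta\|$ and $\Delta_\theta^\chi=0$.

Note that $S$ is bounded on $L^2$ and fixes functions of $x$. Also, $w=f/f_X$ lies in $C^t$. If $t>s$, then $S$ is bounded on $H^s$, and we take $F=F_0$ and $\Delta_\theta=\theta-S\theta$.

Suppose that $t<s$. Put $\Omega=c_1K^\lambda$, which exceeds $2K$ for large $K$. Let $P_\Omega$ be the Fourier multiplier in $x$ with symbol $\phi(\cdot/\Omega)$. Here $\phi$ is smooth and even, takes values in $[0,1]$, equals one on the unit ball, and vanishes outside the ball of radius two. These operators are uniformly bounded on $L^2$ and on $C^t$. Set

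$$\Delta_\theta=\theta-P_\Omega S\theta,\qquad\text{so that}\qquad S\Delta_\theta=(I-P_\Omega)S\theta .$$

The $C^t$ bound follows from $\|S\theta\|_{C^t}\le C\|\theta\|_{C^t}$ and Bernstein's inequality for trigonometric polynomials.

By Jackson's theorem, the Fourier coefficients of $w$ satisfy

$$\sum_{|\omega|>R}\sum_\eta|w_{\omega,\eta}|^2\le CR^{-2t},\qquad R\ge1.\tag{S10}$$

The operator $S$ maps the exponential with frequency $(\xi,\eta)$ to $\sum_\omega w_{\omega,-\eta}e^{2\pi i(\omega+\xi)^\top x}$. Only terms with $|\omega|>\Omega/2$ survive the application of $I-P_\Omega$. Summing first over $\eta$ and then over $\xi$, we see that the quadratic form $\|S\Delta_\theta\|^2$ has trace at most $CK^q\Omega^{-2t}$ on $F_0$.

A nonnegative quadratic form on $F_0$ has at most $D/4$ eigenvalues above $4/D$ times its trace. Hence, on a subspace of codimension at most $D/4$,

$$\|S\Delta_\theta\|^2\le CK^{-d}\Omega^{-2t}\|\theta\|^2\le CK^{-2\alpha}\|\theta\|^2 .$$

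It remains to obtain $\|P_\Omega S\theta\|_s\le CK^s\|\theta\|$ on a second subspace of codimension at most $D/4$. There are two cases.

If $\lambda=p/q$, choose $c_1$ so small that $P_\Omega$ has rank at most $D/4$, and use the null space of $P_\Omega S$.

Otherwise, $\lambda=(2s+d)/(2s-2t)$, and we take $c_1=1$. Dyadic summation of (S10) bounds the trace of $\|P_\Omega S\theta\|_s^2$ by

$$CK^q\sum_{|\omega|\le3\Omega}\sum_\eta(K^{2s}+|\omega|^{2s})|w_{\omega,\eta}|^2\le CK^q\big(K^{2s}+\Omega^{2s-2t}\big)\le CK^{2s+p}.$$

The same eigenvalue argument applies. In either case, let $F$ be the intersection of the two subspaces. ∎

### S3. Proof of Theorem 1

Part (i) follows from Lemma 2 by letting $K\to\infty$.

For (iii), Bessel's inequality gives $\|T_{f,j}\nu\|\le\|T_f\nu\|\le C\|S\nu\|$. Insert this into (2.3) and minimize over $j$ to obtain (2.5). Conversely, suppose that (2.5) holds with an exponent $\beta\le1$. Apply it to $\Delta_\theta$ with $\|\theta\|=K^{-s}$. Lemma 2 gives $K^{-s}\le CK^{-(s+\alpha)\beta}$ for all large $K$, so $\beta\le s/(s+\alpha)$.

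The first claim of (ii) is Lemma 1. Together with (2.5), it shows that the densities with injective $S$ are dense. Their complement is the union over $k\ge1$ of the sets

$$\{f:\ T_f\nu=0\text{ for some }\nu\text{ with }\|\nu\|_s\le1,\ \|\nu\|\ge1/k\}.$$

Each of these sets is closed, because the unit ball of $H^s$ is compact in $L^2$ and $T_f\nu$ is jointly continuous in $(f,\nu)$. ∎

### S4. Lower bounds in Theorems 2 and 3

We use Fano's inequality (Tsybakov, 2009, Section 2.7). If $J$ laws each have Kullback–Leibler divergence at most $\mathcal K$ from a common law, then every test among them has maximal error probability at least $1-(\mathcal K+\log2)/\log J$.

**The hypotheses.** Let $\mu_*=c_0\chi$, where $c_0>0$ is chosen so that $\|\mu_*\|_s\le L/2$ and $\|\mu_*\|_\infty\le\sigma/4$. Put $\rho=c_2K^{-s}$, with $c_2$ small, and let $\mathcal B$ be the ball of radius $\rho$ in $F$.

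For $\theta\in\mathcal B$, Lemma 2 and the Sobolev embedding give $\|\Delta_\theta\|_s+\|\Delta_\theta\|_\infty\le Cc_2$. Thus $\mu_\theta=\mu_*+\Delta_\theta$ lies in $\mathcal M$ and satisfies $|\mu_\theta|\le\sigma$. Let $Y$ take the values $\pm\sigma$, with conditional mean $\mu_\theta$. Then (A1) holds.

Any subset of $\mathcal B$ with at least half its volume contains a $\rho/4$-separated set of size $J\ge4^{\dim F}/2$, by a covering argument. The corresponding functions $\mu_\theta$ are also $\rho/4$-separated. By Fano's inequality, the minimax risk is at least $cK^{-2s}$, provided that $K$ exceeds a constant $K_0$ and the divergences from the law at $\theta=0$ are at most $Cc_2^2K^p$.

**Theorem 2.** For variables taking the values $\pm\sigma$, with means $u$ and $u_0$, the divergence is at most $(u-u_0)^2/(\sigma^2-u_0^2)$. The divergence for the full data is therefore at most

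$$Cn\|\Delta_\theta\|^2+Cm\|S\Delta_\theta\|^2 .$$

If $t>s$, the second term vanishes, and we take $K=\max\{K_0,n^{1/(2s+p)}\}$. If $t<s$, the sum is at most $C\rho^2(n+mK^{-2\alpha})$, and we take

$$K=\max\big\{K_0,\ n^{1/(2s+p)},\ m^{1/(2s+p+2\alpha)}\big\}.\tag{S11}$$

This proves both lower bounds.

**Theorem 3.** Fix $f\in\mathcal D(B/2)$. We pair $\mu_\theta$ with the design

$$f_\theta(x,z)=f(x,z)-c_0^{-1}\,(T_f\Delta_\theta)(x)\,\chi(z),$$

which has the same $X$-marginal as $f$. For every $\nu$,

$$T_{f_\theta}\nu=T_f\big(\nu-c_0^{-1}\nu^\chi\Delta_\theta\big).\tag{S12}$$

Since $\mu_\theta^\chi=c_0$, it follows that $T_{f_\theta}\mu_\theta=T_f\mu_*$. Hence the law of an external record does not depend on $\theta$.

We next show that $f_\theta\in\mathcal D(B)$ on at least half of $\mathcal B$. Let $\theta$ be uniform on $\mathcal B$. Evaluation at a point is a linear functional on $F$ of norm at most $(\dim V_K)^{1/2}\le C(\dim F)^{1/2}$. So $\mathrm E|\theta(u)|^k\le C_k\rho^k$ for each fixed $k$, uniformly in $u$.

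Choose $k>p/(s-t)$. By Markov's inequality and Nikol'skii's inequality $\|\theta\|_\infty\le CK^{p/k}\|\theta\|_{L^k}$, we have $\|\theta\|_\infty\le CK^{p/k}\rho$ on at least half of $\mathcal B$. On this set, Lemma 2 gives

$$\|f_\theta-f\|_{C^t}\le C\|S\Delta_\theta\|_{C^t}\le Cc_2K^{t+p/k-s}\le Cc_2 .$$

Thus $f_\theta\ge1/B$ and $\|f_\theta\|_{C^t}\le B$ for small $c_2$.

Because $H^s$ is an algebra, the map $\nu\mapsto c_0^{-1}\nu^\chi\Delta_\theta$ has norm at most $Cc_2\le1/3$ on both $L^2$ and $H^s$. Apply (2.3) for $f$, with constant $B/2$, to $\nu-c_0^{-1}\nu^\chi\Delta_\theta$. By (S12), this gives (2.3) for $f_\theta$ with constant $B$.

Finally, $\|f_\theta-f\|\le CK^{-\alpha}\rho$. Bounding the divergence between designs by the chi-square distance, we find that the divergence for the three samples is at most $C\rho^2(n+NK^{-2\alpha})$. Taking $K$ as in (S11), with $N$ in place of $m$, gives $R_B\ge c\,r(n,N)$.

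The bound $R_B\ge c\,r(n,m)$ follows from Theorem 2 by fixing $f$, since the third sample is then uninformative. The larger of these two bounds is $c\,r(n,\min\{m,N\})$. ∎

### S5. Upper bounds in Theorems 2 and 3

**Lemma 3.** *Let $T$ be a bounded linear map from $H^s$ to a Euclidean space, and suppose that $\|\nu\|\le B'\{K^\alpha\|T\nu\|+K^{-s}\|\nu\|_s\}$ for all $\nu$. Then $G_T$ in (2.2) is linear, has rank at most $CK^p$, and satisfies*

$$\|G_T\|\le\sqrt2B'K^\alpha,\qquad \|G_TT\nu-\nu\|\le(1+\sqrt2B')K^{-s}\|\nu\|_s .$$

*Proof.* Let $\mathcal G(y,v)$ minimize $\|y-K^\alpha T\nu\|^2+\|v-K^{-s}\nu\|_s^2$ over $\nu$. The map $\mathcal G$ is linear, and the fitted pair is an orthogonal projection of $(y,v)$. The hypothesis therefore gives

$$\|\mathcal G(y,v)\|\le\sqrt2B'(\|y\|^2+\|v\|_s^2)^{1/2}.$$

Now $G_Ty=\Pi_K\mathcal G(K^\alpha y,0)$, and $\nu=\mathcal G(K^\alpha T\nu,0)+\mathcal G(0,K^{-s}\nu)$. Both claims follow, using $\|\nu-\Pi_K\nu\|\le K^{-s}\|\nu\|_s$. ∎

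Write $[\nu]^2=\|\nu\|^2+K^{-2s}\|\nu\|_s^2$.

**Lemma 4.** *Let $f\le B$, and let $g$ have $k\ge cK^p$ components that are orthonormal in $L^2(\mathbb T^p)$, with $\|g(u)\|^2\le Ck$ for all $u$. Let $\widehat T\nu$ be the average of $\nu(U_i)g(U_i)$ over $N$ independent records, and let $T\nu$ be its mean. For $0<v\le1$, with probability at least $1-Ck\exp(-cNv^2/k)$,*

$$\|(\widehat T-T)\nu\|\le v\,[\nu]\qquad\text{for all }\nu\in H^s.$$

*Proof.* We use Theorem 7.3.1 of Tropp (2015). Let $\Sigma$ be a sum of independent centered matrices of norm at most $b$. Suppose that $\mathrm E\Sigma\Sigma^\top\preceq\Gamma_1$ and $\mathrm E\Sigma^\top\Sigma\preceq\Gamma_2$, and put $\tau=\max_i\|\Gamma_i\|$. Then, for $v\ge\sqrt\tau+b/3$,

$$\mathrm P(\|\Sigma\|\ge v)\le\frac{4\,\mathrm{tr}(\Gamma_1+\Gamma_2\oplus0)}{\tau}\exp\Big(-\frac{v^2/2}{\tau+bv/3}\Big),$$

where $\mathrm{tr}(\Gamma_1+\Gamma_2\oplus0)$ stands for $\mathrm{tr}\,\Gamma_1+\mathrm{tr}\,\Gamma_2$. The bound does not involve the ambient dimension. We may therefore apply it on $V_{K'}$ and let $K'\to\infty$.

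Let $\kappa_u$ represent evaluation at $u$ for the norm $[\cdot]$. Since $s>p/2$,

$$[\kappa_u]^2=\sum_{\omega\in\mathbb Z^p}\{1+K^{-2s}(1+|\omega|^2)^s\}^{-1}\le CK^p\le Ck .$$

The operator $\Gamma=\int\kappa_u\otimes\kappa_u\,du$ has norm at most one and trace at most $Ck$. For the centered summands formed from $N^{-1}g(U_i)\otimes\kappa_{U_i}$, we may take

$$b=Ck/N,\qquad \Gamma_1=(Ck/N)I_k,\qquad \Gamma_2=(Ck/N)\Gamma .$$

This gives the claim when $Nv^2/k$ exceeds a constant. Otherwise, the claim is trivial after enlarging $C$. ∎

We now bound the risks of three estimators. The theorems follow by using the one with the smaller bound, or the zero estimator when the sample sizes are bounded. The minimizers over $\mathcal M$ exist because $\mathcal M$ is compact in the uniform norm.

**Internal data only.** We verify the usual rate under our conditions, using only $1/B\le f\le B$. Take $K\asymp n^{1/(2s+p)}$, and let $g$ be the trigonometric basis of $V_K$. Form $\widehat T$ from the internal sample, and let $\widetilde y$ be the internal average of $Y_ig(U_i)$. Let $\widehat\mu$ minimize $\|\widetilde y-\widehat T\nu\|$ over $\mathcal M$.

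Here $\|T\nu\|=\|\Pi_K(f\nu)\|$. Separating $\Pi_K\nu$ from $\nu-\Pi_K\nu$ gives

$$\|\nu\|\le B\|T\nu\|+(B^2+1)K^{-s}\|\nu\|_s .$$

By Lemma 4 with $v=1/(2B)$, the same inequality holds for $\widehat T$, with larger constants, outside an event of probability $O(K^{-2s})$. Moreover,

$$\|\widehat T(\widehat\mu-\mu)\|\le2\|\widetilde y-\widehat T\mu\|,\qquad \mathrm E\|\widetilde y-\widehat T\mu\|^2\le CK^p/n .$$

The loss never exceeds $4L^2$. So the risk is at most $C(K^p/n+K^{-2s})\le Cr(n,0)$.

**Known stable design.** The covariance matrix of $\widehat y$ is at most $(C/m)I$, by orthonormality of $g_j$. Lemma 3 with $T=T_{f,j}$ and $K=K_j$ gives

$$\mathrm E\|G_T\widehat y-\mu\|^2\le C\big(K^{-2s}+K^{p+2\alpha}/m\big).$$

This is $O(m^{-\gamma})$ for $K\asymp m^{1/(2s+p+2\alpha)}$, which completes the proof of Theorem 2.

**Unknown design.** Choose $K=K_j$ with $K^{2s+p+2\alpha}\asymp\min\{m,N^\vartheta\}$. Apply Lemma 4 to each half of the covariate sample, with

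$$g=g_j,\qquad k=\Omega_j^q\asymp K^{q\lambda},\qquad v=K^{-\alpha}/(20B).$$

Call the resulting events $\mathcal A'$ and $\mathcal A''$. By the condition on $\vartheta$, the quantity $Nv^2/k\asymp NK^{-2\alpha-q\lambda}$ is bounded below by a constant times a positive power of $K$. Hence both events fail with probability $O(K^{-2s})$.

On $\mathcal A'$, inequality (2.3) at level $j$ holds for $\widehat T'$ with constant $2B$. Thus Lemma 3 applies to $G=G_{\widehat T'}$, and $\|G\|\le3BK^\alpha$. On $\mathcal A'\cap\mathcal A''$, we therefore have

$$\|G(\widehat T'-\widehat T'')\nu\|\le0.3\,[\nu]\qquad\text{for all }\nu .$$

Take $\nu=\widehat\mu-\mu$, with $\widehat\mu$ as in (2.7), so that $\|\nu\|_s\le2L$. Then

$$\|\nu\|\le\|G\widehat T'\nu\|+CK^{-s}\le\|G\widehat T''\nu\|+0.3\|\nu\|+CK^{-s}.$$

The definition of $\widehat\mu$ gives $\|G\widehat T''\nu\|\le2\|G(\widehat y-\widehat T''\mu)\|$.

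The vector $\widehat y-\widehat T''\mu$ is independent of the first half. It has mean zero and covariance at most $C(m^{-1}+N^{-1})I$. Since $G$ has rank at most $CK^p$, and the loss is bounded off $\mathcal A'\cap\mathcal A''$,

$$\mathrm E\|\widehat\mu-\mu\|^2\le C\big\{K^{p+2\alpha}(m^{-1}+N^{-1})+K^{-2s}\big\}\le C\,\big(\min\{m,N^\vartheta\}\big)^{-\gamma},$$

uniformly over $\mathcal D(B)$. Finally, $s-t\ge q/2$ implies $q\lambda\le\max\{p,2s+d\}<2s+p$. This completes the proof of Theorem 3. ∎
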